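\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Ill Conditioned Principal Submatrices of\\
Gaussian Toeplitz Matrices with Small Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed square submatrix of a matrix with independent Gaussian entries of unit
variance is unlikely to have a very small singular value, whatever the means of
the entries. We show that Gaussian Toeplitz matrices lack this property, even if
their means are close to zero. For $0<\epsilon\le 1/2$ and all large $n$ we
assign means of modulus at most $n^{-1/2+\epsilon}$ to the diagonals of an
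$n\times n$ Gaussian Toeplitz matrix of unit variance, and we delete a fixed set
of $o(n)$ rows and the same columns. With probability tending to 1 the remaining
matrix has condition number at least $\exp(n^{c\epsilon})$ for an absolute
constant $c>0$. If the mirror images of those columns are deleted instead, the
condition number is likely to be at most $2n^4$. The case of zero means remains
open for submatrices. For that case we give a different example, in which
permuting the columns of one quarter of a standard Gaussian circulant matrix of
order $n=2p$, for a prime $p$, is likely to raise the condition number to
$\exp(\Omega(\sqrt n))$.
\end{abstract}

\section{Introduction}\label{sintro}

Gaussian random matrices are likely to be well conditioned \cite{E88}, and the
estimate of Sankar, Spielman and Teng \cite{SST06} for the norm of the inverse
holds for arbitrary means of the entries. Pan and Qian \cite{PQ12} (see also
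\cite{PSZ15}) studied the corresponding problem for structured matrices. They
estimated the norms of Gaussian Toeplitz and circulant matrices, of the
circulant inverse, and of the Toeplitz inverse scaled by its corner entry. Their
bounds for the inverses rest on an inequality that is insensitive to the means.
They closed by asking which other structured classes admit such estimates.

We show where such extensions must stop. We consider the principal submatrices
of Toeplitz matrices, which arise when a convolution equation is posed on a
domain with gaps. In the Gaussian case each of them is nonsingular with
probability 1, all its entries have the same variance, and every row and every
column is filled with independent variables.

Our main result is Theorem \ref{thmain} with its Corollary \ref{comain}. Fix
$0<\epsilon\le 1/2$. For all large $n$ we construct real numbers $\mu_k$ with
$|\mu_k|\le n^{-1/2+\epsilon}$ and a set $I$ of at least $n-n^{1-c\epsilon}$
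indices. If the diagonals of an $n\times n$ Toeplitz matrix $T$ carry independent
Gaussian variables with the means $\mu_k$ and variance 1, then
\begin{equation}\label{eqintro}
{\rm Probability}\{\kappa(T[I,I])\ge \exp(n^{c\epsilon})\}\ge 1-\exp(-n^{c\epsilon}).
\end{equation}
Here $c>0$ is a very small absolute constant. The same bound holds for slightly
biased random signs and, for infinitely many $n$, for Gaussian circulant
matrices. Thus a bound on the norm of the inverse that is uniform in the means
and covers principal submatrices cannot be polynomial in $n$, or even of order
$\exp(n^{o(1)})$.

Three simple estimates put this example in context. The logarithm of the
condition number of any fixed square submatrix of this matrix $T$ is likely to
be $O(n\log n)$, so a power of $n$ is the right type of exponent in
(\ref{eqintro}). The matrix $T$ itself is likely to be well conditioned, and so is
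its submatrix with the rows $I$ and the reflected columns. Finally, an example
with means of order $n^{-1/2}$ would also be an example with zero means. We do
not settle the case of zero or equal means. However, in Section \ref{slatin} we
obtain condition numbers $\exp(\Omega(\sqrt n))$ with zero means for another
pattern that has independent entries in each row and column.

The closest earlier example that we know is the bidiagonal matrix of
\cite{SST06}, which stays ill conditioned under small perturbations of its
nonzero entries. It relies on entries that receive no noise, as do the ill
conditioned random banded Toeplitz matrices of \cite{M26}. For independent
discrete noise in all entries, a mean of polynomial norm can affect the smallest
singular value, but the bounds remain polynomial \cite{TV10}, \cite{JSS20}. The
paper \cite{OK24} proves that the normalized smallest singular value of a
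rectangular Gaussian Toeplitz matrix tends to zero. Random circulant
\emph{multipliers} can leave the leading blocks of the Fourier matrix ill
conditioned \cite{PQY15}, but those blocks are not submatrices of the random
matrix. We know of no earlier superpolynomial lower bound for a fixed square
submatrix of a Toeplitz matrix with polynomially bounded means and independent
standard Gaussian noise on all diagonals.

Sections \ref{sdef} and \ref{stplc} contain definitions and a property of
Toeplitz matrices in the Fourier basis. Section \ref{sranks} gives the upper
bounds quoted above. The main new ingredient, a matching of cosets in a cyclic
group that has no short augmenting path, is constructed in Section \ref{smatch}
and translated into matrices in Section \ref{sblock}. We prove the main result in
Section \ref{smain}, give the example with zero means in Section \ref{slatin},
and list open questions in Section \ref{sconcl}.

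\section{Some definitions and basic results}\label{sdef}

Rows and columns are numbered from 0. $A[I,J]$ is the submatrix of $A$ with the
rows in a set $I$ and the columns in a set $J$. It is \emph{principal} if $I=J$.
$A^T$ and $A^H$ are the transpose and the Hermitian transpose, and $\|A\|$ is the
2-norm. For a square matrix, $\sigma_{\min}(A)$ is the smallest singular value
and $\kappa(A)=\|A\|/\sigma_{\min}(A)$ is the condition number, which we take to
be infinite if $A$ is singular. For a real or complex $k\times k$ matrix $A$ and
every complex vector ${\bf x}\neq{\bf 0}$ we have
\begin{equation}\label{eqbasic}
\sigma_{\min}(A)\le \|A{\bf x}\|/\|{\bf x}\|,\qquad \kappa(A)\le \|A\|^k/|\det A|.
\end{equation}

We write $\mathbb Z_q=\mathbb Z/q\mathbb Z$ and $e(x)=\exp(2\pi x\sqrt{-1})$. The
\emph{oscillation} of a real function on a finite set is the difference between
its maximum and its minimum on that set.

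\begin{fact}\label{fadens}
A Gaussian variable $t$ with any mean and a variance $\sigma^2$ has density at
most $1/(\sigma\sqrt{2\pi})$. Hence
${\rm Probability}\{|t|\le y\}\le\sqrt{2/\pi}\,y/\sigma$ for $y\ge 0$.
\end{fact}

\section{Toeplitz and circulant matrices in the Fourier basis}\label{stplc}

An $N\times N$ matrix $T=(t_{i-j})$ is \emph{Toeplitz}. It is \emph{circulant} if
$t_k$ depends only on $k$ modulo $N$. The Fourier vectors
\[
\psi_k=N^{-1/2}(e(ki/N))_{i=0}^{N-1},\qquad k\in\mathbb Z_N,
\]
form an orthonormal eigenbasis of every circulant matrix. In particular the
cyclic downshift $Z_1$ satisfies $Z_1\psi_k=z_k\psi_k$ for $z_k=e(-k/N)$.

For a Toeplitz matrix $T$ the matrix $Z_1T-TZ_1$ vanishes outside its first row
and last column, and so it has rank at most 2. Therefore the entries
$\widehat t_{kl}=\psi_k^HT\psi_l$ satisfy
\begin{equation}\label{eqcauchy}
(z_k-z_l)\,\widehat t_{kl}={\bf g}_k^T{\bf h}_l
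\quad\text{for some vectors }{\bf g}_k,{\bf h}_l\in\mathbb C^2.
\end{equation}
This is the customary passage to a Cauchy-like matrix \cite{GKO95}. The
off-diagonal blocks of such a matrix have small numerical rank \cite{MRT05}. We
need the following form of that property.

\begin{lemma}\label{leloc}
Let $T$ be an $N\times N$ Toeplitz matrix, let $d$ and $u$ be integers with
$1\le d\le u\le N/3$, and let $\mathbb W$ be the span of $\psi_l$ for
$|l-l_0|\le u$. Then $\mathbb W$ has a subspace of codimension at most $4d$ on
which the component of $T{\bf x}$ orthogonal to $\mathbb W$ has norm at most
$\exp(-d^2/(2u))\,\|T\|\,\|{\bf x}\|$.
\end{lemma}

\begin{proof}
Write ${\bf x}=\sum_l x_l\psi_l$ and $\zeta_l=z_l-z_{l_0}$. Impose the $2d$
conditions $x_l=0$ for $|l-l_0|>u-d$ and the $2d$ scalar conditions
$\sum_l \zeta_l^sx_l{\bf h}_l={\bf 0}$ for $0\le s<d$. If $\psi_k\notin\mathbb W$,
then (\ref{eqcauchy}) gives
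\[
\widehat t_{kl}\,(1-(\zeta_l/\zeta_k)^d)
={\bf g}_k^T{\bf h}_l\sum_{s=0}^{d-1}\zeta_l^s/\zeta_k^{s+1}.
\]
Multiply by $x_l$ and sum to obtain
$\psi_k^HT{\bf x}=\zeta_k^{-d}\sum_l\widehat t_{kl}\,\zeta_l^dx_l$.

Put $a=\pi u/N\le\pi/3$ and $a'=\pi(u-d)/N$. Then $|\zeta_k|\ge 2\sin a$, whereas
$|\zeta_l|\le 2\sin a'$ if $x_l\ne0$. Hence the component in question has norm at
most $(\sin a'/\sin a)^d\,\|T\|\,\|{\bf x}\|$. Since
$\sin a-\sin a'\ge(a-a')/2$ and $\sin a\le a$, we have
$\sin a'/\sin a\le 1-d/(2u)$.
\end{proof}

\section{Gaussian Toeplitz matrices and their submatrices}\label{sranks}

\begin{definition}
For a real vector $\mu=(\mu_k)_{|k|<n}$, write
$T\in\mathcal T_{\mu,\sigma}^{n\times n}$ if $T=(t_{i-j})_{i,j=0}^{n-1}$ where the
$t_k$ are independent real Gaussian variables with the means $\mu_k$ and a common
variance $\sigma^2>0$.
\end{definition}

The class studied in \cite{PQ12} is the case of equal means.

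\begin{fact}\label{fanorm}
Let $G$ be an $n\times n$ Toeplitz or circulant matrix whose $2n-1$ or $n$
defining entries $\xi$ are real and independent and satisfy
$\mathbb E\exp(s\xi)\le\exp(s^2/2)$ for all real $s$. Then
${\rm Probability}\{\|G\|>y\}\le 8n\exp(-y^2/(8n))$ for $y\ge0$.
\end{fact}

\begin{proof}
$G$ is a block of a circulant matrix of an order less than $2n$ whose first
column lists the defining entries. The real part of an eigenvalue of that matrix
exceeds $y/\sqrt2$ in modulus with probability at most $2\exp(-y^2/(8n))$, and so
does the imaginary part. Sum these bounds.
\end{proof}

Our first upper bound uses a variable that occurs only in a corner of the matrix,
as in \cite{PQ12}.

\begin{theorem}\label{thany}
Let $T\in\mathcal T_{\mu,\sigma}^{n\times n}$, let $A=T[I,J]$ be a fixed
$k\times k$ submatrix, and let $0<\delta<1$. Then $A$ is nonsingular with
probability 1, and $\kappa(A)\le(k\|T\|/(\delta\sigma))^k$ with probability at
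least $1-\delta$.
\end{theorem}

\begin{proof}
Order the rows as $i_1<\dots<i_k$ and the columns as $j_1>\dots>j_k$. Let $A_h$
be the resulting leading $h\times h$ block, with $\det A_0=1$. The variable
$t_{i_h-j_h}$ occurs in $A_h$ only as its last diagonal entry. By induction on
$h$, the ratio $\det A_h/\det A_{h-1}$ is almost surely defined and is the sum of
this variable and a quantity independent of it. By Fact \ref{fadens} the ratio is
almost surely nonzero, and its modulus is less than $\delta\sigma/k$ with
probability at most $\delta/k$. Multiply the $k$ ratios and apply
(\ref{eqbasic}).
\end{proof}

A much stronger bound holds if the set of columns is a mirror image of the set of
rows. The proof counts eigenvalues in the manner of Wegner \cite{W81}. The
symmetry that it exploits is also used in Rump's study of structured condition
numbers \cite{R03}.

\begin{theorem}\label{thmirror}
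Let $T\in\mathcal T_{\mu,\sigma}^{n\times n}$ and let $A=T[I,J]$ be a fixed
$k\times k$ submatrix with $J=\{l-i:i\in I\}$ for an integer $l$. Then
\[
{\rm Probability}\{\sigma_{\min}(A)\le y\}\le\sqrt{2/\pi}\,k^2y/\sigma
\quad\text{for }y\ge0.
\]
\end{theorem}

\begin{proof}
After a permutation of columns, $A$ is the symmetric matrix
$(t_{i+i'-l})_{i,i'\in I}=\sum_h t_hE_h$. Each $E_h$ is a zero-one matrix with at
most one 1 in every row and column, and so $\sum_h\rank E_h=k^2$.

The ordered eigenvalues $\lambda_1,\dots,\lambda_k$ of $A$ are Lipschitz
functions of the $t_h$. Outside a proper algebraic set the number of distinct
eigenvalues is maximal, and there the eigenvalues and the spectral projections
are smooth. At such a point $\partial\lambda_j/\partial t_h={\bf u}^TE_h{\bf u}$
for a real unit eigenvector ${\bf u}=(u_i)_{i\in I}$. These numbers are the
coefficients of the polynomial $u(z)^2$, where $u(z)=\sum_iu_iz^i$. Therefore
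\begin{equation}\label{eqgrad}
\sum_h|\partial\lambda_j/\partial t_h|\ge\max_{|z|=1}|u(z)|^2\ge1.
\end{equation}

Fix all variables except $t_h$. For all but finitely many $s$, the characteristic
polynomial of $A$ evaluated at $s$ is a nonzero polynomial in $t_h$ of degree at
most $\rank E_h$. So at most $\rank E_h$ pairs $(j,t_h)$ satisfy $\lambda_j=s$.
Change of variables gives
\[
\sum_j\int_{\{|\lambda_j|\le y\}}|\partial\lambda_j/\partial t_h|\,dt_h
\le 2y\rank E_h.
\]
Combine this with (\ref{eqgrad}) and the density bound of Fact \ref{fadens}. The
expected number of eigenvalues in $[-y,y]$ is at most
$2yk^2/(\sigma\sqrt{2\pi})$.
\end{proof}

The theorem covers $T$ itself, all its square blocks of consecutive rows and
columns, and all principal submatrices of a Gaussian Hankel matrix.

\section{Matchings of cosets in cyclic groups}\label{smatch}

We will pair up intersecting cosets so that a certain height function rises by
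at most 2 across each pair, although its total range is a power of the order of
the group.

\begin{definition}\label{deflink}
Let $H_1,\dots,H_s$ be a list of subgroups of a finite abelian group $\Gamma$,
with repetitions allowed. A \emph{link} is a pair $\lambda=(a,X)$ where $X$ is a
coset of $H_a$. Given $f:\Gamma\to\mathbb Z$, a \emph{placement} assigns to every
link a \emph{row point} $\rho(\lambda)\in X$ and a \emph{column point}
$\gamma(\lambda)\in X$ such that
\begin{equation}\label{eqplace}
f(\rho(\lambda))\le\min_Xf+1,\qquad f(\gamma(\lambda))\ge\max_Xf-1.
\end{equation}
Its \emph{balance} is the function
$\sum_\lambda(\delta_{\gamma(\lambda)}-\delta_{\rho(\lambda)})$, where $\delta_x$
is the indicator of a point $x$. The function $f$ \emph{absorbs} $D$ if every
$\beta:\Gamma\to\mathbb Z$ with $\sum_x\beta(x)=0$ and $\sum_x|\beta(x)|\le D$ is
the balance of a placement.
\end{definition}

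Call a link \emph{flat} if $f$ has oscillation at most 1 on its coset. For a flat
link any two points of the coset satisfy (\ref{eqplace}).

\medskip\noindent{\bf The groups.}
Let $p_1,\dots,p_m$ be the first $m$ odd primes, let $P$ be their product, and
write
\[
\Gamma_j=\mathbb Z_{p_1^j}\times\dots\times\mathbb Z_{p_m^j},\qquad j\ge0.
\]
This is a cyclic group of order $P^j$. A \emph{line in the direction $\nu$} is a
coset of its $\nu$th factor. The only line of $\Gamma_0$ in each direction is its
single point.

Write the $\nu$th coordinate of a point of $\Gamma_j$ as $x_\nu+p_\nu y_\nu$ with
$0\le x_\nu<p_\nu$. This identifies the set $\Gamma_j$ with
$\Gamma_1\times\Gamma_{j-1}$. We call $\{x\}\times\Gamma_{j-1}$ the \emph{fiber}
over $x$. The lines of $\Gamma_j$ are the products $X\times Y$ of lines of
$\Gamma_1$ and $\Gamma_{j-1}$ in the same direction. If $H$ is a subgroup of
$\Gamma_{j-1}$, then the sets $\{x\}\times Y$, for all $x$ and all cosets $Y$ of
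$H$, are exactly the cosets of the subgroup $\{0\}\times H$ of $\Gamma_j$.

For $x\in\Gamma_1$ let $w(x)$ be the number of odd digits $x_\nu$. The function
$w$ has oscillation 1 on every line. For a uniformly random $x$ it is a sum of $m$
independent Bernoulli variables with parameters in $[1/3,1/2]$. By the central
limit theorem we can fix $m$ so large that $w$ takes each value with probability
at most $1/120$. From now on $m$ and $P$ are absolute constants.

Put $\tau_0=m$ and $\tau_4=-8$. For $i=1,2,3$ let $\tau_i$ be the least integer
such that ${\rm Probability}\{w\le\tau_i\}\ge1-i/4$. The event
$\tau_{i+1}<w<\tau_i$ has probability at most $1/4$, and so
\begin{equation}\label{eqquart}
{\rm Probability}\{\tau_{i+1}\le w\le\tau_i+8\}\le\frac14+\frac{10}{120}=\frac13,
\qquad i=0,1,2,3.
\end{equation}

\medskip\noindent{\bf The height functions.}
Write $L_j=2^{j+2}$. We define functions $f_{j,i}:\Gamma_j\to\mathbb Z$ for all
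integers $i$ such that
\begin{equation}\label{eqper}
f_{j,0}=0,\qquad f_{j,i+4}=f_{j,i}+L_j.
\end{equation}
Start with $f_{0,i}=i$. For $j\ge1$ and $0\le i\le4$ put
\begin{equation}\label{eqrec}
f_{j,i}(x,y)=f_{j-1,[w(x)-\tau_i]}(y),\quad\text{where }[v]=\min\{8,\max\{0,v\}\}.
\end{equation}
This function equals 0 where $w(x)\le\tau_i$ and equals $2L_{j-1}=L_j$ where
$w(x)\ge\tau_i+8$. In particular $f_{j,0}=0$ and $f_{j,4}=L_j$, and we extend the
definition to all $i$ by (\ref{eqper}). Since $\tau_2$ is a median of $w$ and
$8/120<1/2$, the function $f_{j,2}$ takes both values 0 and $L_j$ for $j\ge1$.

\begin{lemma}\label{lecomp}
For all $j$ and $i$ and each direction, at least two thirds of the lines of
$\Gamma_j$ in that direction have the following property. All values taken on the
line by $f_{j,i}$ and $f_{j,i+1}$ lie in a common interval of length 1.
\end{lemma}

\begin{proof}
This is clear for $j=0$. Let $j\ge1$ and, by (\ref{eqper}), assume $0\le i\le3$.
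If a line $X$ of $\Gamma_1$ contains a point with $w\le\tau_{i+1}-1$, then both
functions vanish on all fibers over $X$. If it contains a point with
$w\ge\tau_i+9$, then both equal $L_j$ there. By (\ref{eqquart}) at most one third
of the lines $X$ in a given direction contain no such point.
\end{proof}

\begin{lemma}\label{leabs}
For all integers $j\ge0$ and $D\ge P^j$ there is a list of at most $(9mP)^jD$
subgroups of $\Gamma_j$ for which every function $f_{j,i}$ absorbs $D$.
\end{lemma}

\begin{proof}
For $j=0$ only $\beta=0$ occurs, and the empty list suffices. Let $j\ge1$. Take
the list given by the inductive hypothesis for $j-1$ and $D'=9mPD$, and replace
each of its subgroups $H$ by $\{0\}\times H$. Call the resulting links
\emph{old}. They lie inside the fibers.

Let $\ell_\nu\le D$ be the number of lines of $\Gamma_{j-1}$ in the direction
$\nu$. Append the $\nu$th factor of $\Gamma_j$ to the list
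$\lceil3D/\ell_\nu\rceil$ times, for $\nu=1,\dots,m$, and call the resulting links
\emph{new}. Between $3D$ and $4D$ new links lie over each line $X$ of $\Gamma_1$.
This step appends at most $3mD$ subgroups, and so the length of the whole list is
at most $3mD\sum_{l<j}(9mP)^l\le(9mP)^jD$.

Fix $f=f_{j,i}$ and a function $\beta$ as in Definition \ref{deflink}. By
(\ref{eqper}) and (\ref{eqrec}), the restriction of $f$ to the fiber over $x$ is
$f_{j-1,\iota(x)}$, where the index $\iota$ has oscillation at most 1 on every
line of $\Gamma_1$. Lemma \ref{lecomp} for $j-1$ shows that at least two thirds of
the new links over each line $X$ are flat. We place the links in three steps.

1. For every new link that is not flat, put its row point at a minimum of $f$ on
its coset and its column point at a maximum. Choose an unused flat new link over
the same line $X$. Put its row point in the fiber of the former column point, and
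its column point in the fiber of the former row point. The joint balance of the
two links has zero sum on every fiber. After this step at least one third of the
new links over each line $X$, and hence at least $D$ of them, are unused. All of
these are flat.

2. Summing $\beta$ over the fibers gives a function on $\Gamma_1$ that is a sum of
at most $D/2$ terms $\delta_x-\delta_{x'}$. For each term join $x'$ to $x$ by
changing one coordinate at a time. Such a path uses every line at most once. For
each of its steps take an unused new link over the corresponding line. Put its
row point in the fiber where the step starts and its column point in the fiber
where it ends. For all remaining new links let the two points coincide.

3. Subtract the balance of all new links from $\beta$. The difference has zero sum
on every fiber. There are at most $4mPD$ new links, and so the sum of its moduli
is at most $D+8mPD\le D'$. By the inductive hypothesis, applied in each fiber, it
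is the balance of a placement of the old links.
\end{proof}

\begin{theorem}\label{thmatch}
For every $j\ge1$ there are a list of $s\le2(9mP^2)^j$ subgroups of $\Gamma_j$, a
function $h:\Gamma_j\to\mathbb Z$, and a set $\mathcal M$ of ordered pairs of
links with the following properties.

(a) No link occurs twice as a first member or twice as a second member.

(b) If $((a,X),(a',X'))\in\mathcal M$, then $a\ne a'$, $X\cap X'\ne\emptyset$, and
$\max_{X'}h\le\min_Xh+2$.

(c) Every link $(a,X)$ with $\min_Xh<L_j-1$ is a first member.

(d) Some link $\lambda_0=(a_0,X_0)$ with $\max_{X_0}h\le1$ is not a second member.
\end{theorem}

\begin{proof}
Let $h=f_{j,2}$, $h(x_0)=0$ and $h(x_1)=L_j$. Lemma \ref{leabs} for $D=P^j$ gives
a placement with the balance $\delta_{x_0}-\delta_{x_1}$. At each point $x$ pair
the links whose row point is $x$, as first members, with the links whose column
point is $x$, as second members. Exactly one column point is left over, at $x_0$,
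and exactly one row point, at $x_1$. Now (\ref{eqplace}) implies all claims except
$a\ne a'$. To ensure it, take two copies of the list. Replace each pair by the two
pairs that have the same members taken from opposite copies.
\end{proof}

\section{Compressions of block diagonal matrices}\label{sblock}

We view $\mathbb C^{\mathbb Z_q}\otimes\mathbb C^r$ as the space of functions
${\bf v}:\mathbb Z_q\to\mathbb C^r$. A block diagonal matrix $W$ with $r\times r$
blocks $W_\theta$ acts on it by $(W{\bf v})(\theta)=W_\theta{\bf v}(\theta)$. We
write $I_r$ for the identity matrix.

\begin{theorem}\label{thblock}
There is an absolute integer $K\ge8$ with the following property. For $j\ge1$,
$q=K^j$ and $L=2^{j+2}$, there are a translation invariant subspace
$\mathbb V\subset\mathbb C^{\mathbb Z_q}$ of dimension at most $2^{-j}q$ and a
function $b:\mathbb Z_q\to\mathbb C$ with $|b|\le q$ such that the following holds
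for all $r\ge1$. Let $Q$ be the orthogonal projection onto
$\mathbb V\otimes\mathbb C^r$, and let $W$ be any block diagonal matrix with
\[
\|W_\theta-b(\theta)I_r\|\le1/4\quad\text{for all }\theta.
\]
Then $\|QW{\bf v}\|\le2^{-L}\|{\bf v}\|$ on some $r$-dimensional subspace of
$\mathbb V\otimes\mathbb C^r$.
\end{theorem}

\begin{proof}
Let $K_0\ge48(9mP^2)^3$ be a fixed power of 2, and put $K=PK_0$ and $g=K_0^j$.
Take the objects of Theorem \ref{thmatch}. Then $g\ge6s^3$ and $g\ge2^js$. Since
$P$ is odd, we can identify $\mathbb Z_q$ with the group
$\Gamma_j\times\mathbb Z_g$.

Put $\alpha_a=a+2sa^2$ for $1\le a\le s$. The integer $\alpha_a-\alpha_{a'}$
determines $a-a'$, by reduction modulo $2s$, and then determines $a^2-a'^2$. Its
modulus is less than $3s^3$. Hence the differences $\alpha_a-\alpha_{a'}$ for
$a\ne a'$ are nonzero and pairwise distinct modulo $g$.

For a link $\lambda=(a,X)$ define a function on $\Gamma_j\times\mathbb Z_g$ by
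\[
\phi_\lambda(x,y)=(|X|g)^{-1/2}e(\alpha_ay/g)\ \text{ for }x\in X,
\qquad\phi_\lambda(x,y)=0\ \text{ for }x\notin X.
\]
These functions are orthonormal. Let $\mathbb V$ be their span. A translation in
$x$ permutes them, and a translation in $y$ multiplies them by scalars. Thus
$\mathbb V$ is translation invariant, and $\dim\mathbb V\le sP^j\le2^{-j}q$.

For each pair $((a,X),(a',X'))\in\mathcal M$ choose one point of $X\cap X'$ and
call it the site of the pair. Define
\[
b(x,y)=\sum\sqrt{|X|\,|X'|}\;e((\alpha_a-\alpha_{a'})y/g),
\]
where the sum is over the pairs with the site $x$. At most $s$ links contain $x$,
and so $|b|\le sP^j\le q$.

Let $M$ be the matrix with the entries
$M_{\lambda\lambda'}=\sum_\theta\overline{\phi_\lambda(\theta)}\,b(\theta)\,
\phi_{\lambda'}(\theta)$, for $\lambda=(a,X)$ and $\lambda'=(a',X')$. Summation in
$y$ leaves only the pairs whose indices are $a$ and $a'$. Summation in $x$ leaves
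only those whose site lies in $X\cap X'$, and their cosets must then be $X$ and
$X'$. Consequently $M_{\lambda\lambda'}=1$ if $(\lambda,\lambda')\in\mathcal M$
and $M_{\lambda\lambda'}=0$ otherwise.

From now on write $M$ for $M\otimes I_r$. In the basis $\phi_\lambda$ the
restriction of $QW$ to $\mathbb V\otimes\mathbb C^r$ equals $M+E$, where
$\|E\|\le1/4$. Since $W$ is block diagonal,
\begin{equation}\label{eqsupp}
E_{\lambda\lambda'}=0\quad\text{if }X\cap X'=\emptyset.
\end{equation}

Say that a vector has \emph{level} at most $t$ if it is supported on the links
with $\max_Xh\le t$. For such a vector ${\bf v}$, (\ref{eqsupp}) shows that
$E{\bf v}$ is supported on the links with $\min_Xh\le t$. By part (b) of Theorem
\ref{thmatch}, the vector $M^TE{\bf v}$ has level at most $t+2$. If $t<L-1$, then
$MM^TE{\bf v}=E{\bf v}$ by parts (a) and (c).

Let ${\bf v}_0$ be any vector supported on the link $\lambda_0$ of part (d). It
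has level at most 1, and $M{\bf v}_0={\bf 0}$. Put
${\bf v}_{i+1}=-M^TE{\bf v}_i$. Then ${\bf v}_i$ has level at most $2i+1$, and so
$M{\bf v}_{i+1}=-E{\bf v}_i$ for $i\le L/2-2$. For
${\bf v}={\bf v}_0+\dots+{\bf v}_{L/2-1}$ the sum telescopes, and
\[
\|(M+E){\bf v}\|=\|E{\bf v}_{L/2-1}\|\le4^{-L/2}\|{\bf v}_0\|.
\]
The range of $M^T$ vanishes at $\lambda_0$, and hence
$\|{\bf v}\|\ge\|{\bf v}_0\|$. The linear map ${\bf v}_0\mapsto{\bf v}$ is
therefore injective, and its range is the required subspace.
\end{proof}

\begin{remark}
The vectors ${\bf v}_i$ follow the alternating paths of the matching. This
correspondence is familiar from the use of Wong sequences for spaces of matrices
\cite{IKQS15}. The difficulty here is that $\mathbb V$ must be translation
invariant, so that each coset comes with all its translates.
\end{remark}

\section{Extremal singular values of principal submatrices}\label{smain}

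\begin{theorem}\label{thmain}
There is an absolute constant $0<c<1$ such that the following holds for every
$0<\epsilon\le1/2$ and all $n\ge n_0(\epsilon)$. There are a real $n\times n$
Toeplitz matrix $B=(\mu_{i-j})$ and a set $I\subset\{0,\dots,n-1\}$ with
\[
\max_k|\mu_k|\le n^{-1/2+\epsilon},\qquad|I|\ge n-n^{1-c\epsilon},
\]
such that every $n\times n$ Toeplitz matrix $G$ with
$\|G\|\le n^{(1+\epsilon)/2}$ satisfies
\[
\sigma_{\min}((B+G)[I,I])\le\exp(-n^{c\epsilon}).
\]
If $n$ is a power of the integer $K$ of Theorem \ref{thblock}, then $B$ can be
chosen circulant.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $j$ be the largest integer with
$q=K^j\le n^{\epsilon/13}$, and take $L$, $\mathbb V$ and $b$ from Theorem
\ref{thblock}. Then $L\le q$ and
\begin{equation}\label{eqj}
2^j\ge\tfrac12\,n^{\epsilon/(13\log_2K)}.
\end{equation}
Put $c=1/(14\log_2K)$ and
\[
R=\lfloor n/q\rfloor,\quad N=qR,\quad d=4qL,\quad u=2qd,\quad r=2u+1,\quad
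\Lambda=16q^2n^{(1+\epsilon)/2}.
\]
We have $r\le17q^3$. For large $n$ also $2r<R$, $N\ge n/2$ and $L\ge9$.

\emph{The set $I$.} Being translation invariant, $\mathbb V$ is spanned by the
characters $\theta\mapsto e(-\theta x/q)$ for $x$ in some set
$S\subset\mathbb Z_q$ with $|S|\le2^{-j}q$. Let
\[
I=\{i:\ 0\le i<N,\ \ i\bmod q\notin S\}.
\]
We have deleted at most $2^{-j}n+q$ indices. By (\ref{eqj}) this is at most
$n^{1-c\epsilon}$ for large $n$.

Use the Fourier vectors $\psi_k$ of dimension $N$. For $\theta\in\mathbb Z_q$ let
$\mathbb W_\theta$ be the span of $\psi_{\theta R+l}$ for $l=1,\dots,r$. Identify
a function ${\bf v}:\mathbb Z_q\to\mathbb C^r$ isometrically with the vector
$\sum_{\theta,l}v_l(\theta)\psi_{\theta R+l}$ of the space
$\mathbb W=\bigoplus_\theta\mathbb W_\theta$. The $i$th coordinate of that vector
is
\[
N^{-1/2}\sum_le(li/N)\sum_\theta v_l(\theta)\,e(\theta i/q).
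\]
Hence the vectors of $\mathbb V\otimes\mathbb C^r$ vanish on $I$, whereas those of
$\mathbb V^\perp\otimes\mathbb C^r$ are supported on $I$. In other words, the
coordinate projection $P_I$ onto $I$ acts on $\mathbb W$ as $1-Q$.

\emph{The matrix $B$.} Put $\widetilde b(\theta)=b(\theta)$ if
$|b(\theta)|\ge1/16$, and $\widetilde b(\theta)=1/16$ otherwise. Then
$|\widetilde b-b|\le1/8$ and $1/16\le|\widetilde b|\le q$. Define
\[
\mu_k=\frac{2\Lambda}{N}\,\Re\sum_{\theta\in\mathbb Z_q}\sum_{l=1}^r
\frac{e((\theta R+l)k/N)}{\widetilde b(\theta)}.
\]
Then $|\mu_k|\le32\Lambda qr/N=O(q^6n^{(\epsilon-1)/2})$, which is at most
$n^{-1/2+\epsilon}$ for large $n$.

The leading $N\times N$ block of $B$ is circulant. If $n$ is a power of $K$, then
$N=n$. Since $2r<R$, the frequencies $\pm(\theta R+l)$ are pairwise distinct
modulo $N$. Thus this block has norm at most $16\Lambda$ and acts on
$\mathbb W_\theta$ as the scalar $\Lambda/\widetilde b(\theta)$.

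\emph{The block diagonal part.} Fix $G$, and let $T$ be the leading $N\times N$
block of $B+G$. It is a Toeplitz matrix, and $\|T\|\le17\Lambda$. Its compression
to $\mathbb W_\theta$ has the form
\[
T_\theta=\Lambda\,(\widetilde b(\theta)^{-1}I_r+\Delta_\theta),
\qquad\|\Delta_\theta\|\le1/(16q^2).
\]
By the Neumann series, $T_\theta$ is invertible and
$\|\Lambda T_\theta^{-1}-\widetilde b(\theta)I_r\|
\le2q^2\|\Delta_\theta\|\le1/8$. Let $T'=\bigoplus_\theta T_\theta$, acting on
$\mathbb W$, so that $\|T'\|\le17\Lambda$. Then Theorem \ref{thblock} applies to
$W=\Lambda T'^{-1}$.

For ${\bf v}$ in the subspace given by that theorem, put
${\bf x}=W{\bf v}-QW{\bf v}$. This vector is supported on $I$, and
\[
\|{\bf x}\|\ge(1/17-2^{-L})\|{\bf v}\|\ge\|{\bf v}\|/18.
\]
So these vectors ${\bf x}$ form a space of dimension $r$. We have
$T'{\bf x}=\Lambda{\bf v}-T'QW{\bf v}$ and $P_I{\bf v}={\bf 0}$. Therefore
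\begin{equation}\label{eqdiag}
\|P_IT'{\bf x}\|\le17\Lambda\,2^{-L}\|{\bf v}\|\le306\Lambda\,2^{-L}\|{\bf x}\|.
\end{equation}

\emph{The off-diagonal part.} Write ${\bf x}=\sum_\theta{\bf x}_\theta$ with
${\bf x}_\theta\in\mathbb W_\theta$, and require each ${\bf x}_\theta$ to lie in
the subspace of Lemma \ref{leloc}. This imposes at most $4dq=r-1$ linear
conditions, and so some ${\bf x}\ne{\bf 0}$ satisfies all of them. The vector
$(T-T'){\bf x}_\theta$ is the component of $T{\bf x}_\theta$ orthogonal to
$\mathbb W_\theta$, and $d^2/(2u)=L$. Hence
\[
\|(T-T'){\bf x}\|\le17\Lambda\exp(-L)\sum_\theta\|{\bf x}_\theta\|
\le17\Lambda\sqrt q\,2^{-L}\|{\bf x}\|.
\]
Together with (\ref{eqdiag}) and (\ref{eqbasic}) this gives
$\sigma_{\min}((B+G)[I,I])\le323\Lambda\sqrt q\,2^{-L}$. By (\ref{eqj}) the right
side is at most $\exp(-n^{c\epsilon})$ for large $n$.
\end{proof}

\begin{corollary}\label{comain}
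Let $0<\epsilon\le1/2$, let $n$ be sufficiently large, and take $\mu$ and $I$
from Theorem \ref{thmain}.

(a) If $T\in\mathcal T_{\mu,1}^{n\times n}$, then $T[I,I]$ is nonsingular with
probability 1 and satisfies (\ref{eqintro}).

(b) For the same $T$ and $J=\{n-1-i:i\in I\}$, both $\kappa(T)$ and
$\kappa(T[I,J])$ are at most $2n^4$ with probability at least $1-2/n$.

(c) Bound (\ref{eqintro}) also holds for the Toeplitz matrix defined by
independent signs $t_k=\pm1$ with the means $\mu_k$. If $n$ is a power of $K$, it
holds for the circulant matrix defined by independent Gaussian variables with the
means $\mu_0,\dots,\mu_{n-1}$ and variance 1.
\end{corollary}

\begin{proof}
In all three models Fact \ref{fanorm} applies to $G=T-B$, by Hoeffding's lemma in
the case of signs. So $\|G\|\le n^{(1+\epsilon)/2}$ except with probability
$8n\exp(-n^\epsilon/8)$. For signs we have $\|T[I,I]\|\ge1$. In the Gaussian cases
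a column of $T[I,I]$ has $|I|$ independent entries, and by Fact \ref{fadens} this
bound fails with probability at most $(2/\pi)^{|I|/2}$. Theorems \ref{thmain} and
\ref{thany} now give (a) and (c). For (b) apply Theorem \ref{thmirror} twice with
$y=n^{-3}$, and note that $\|B\|\le n^{1/2+\epsilon}\le n$.
\end{proof}

\begin{remark}\label{remeans}
The size of the means is close to the threshold at which they stop mattering. Let
$\mathbb P_\mu$ be the law of $T\in\mathcal T_{\mu,1}^{n\times n}$. The density
$d\mathbb P_0/d\mathbb P_\mu$ has the second moment $\exp(\|\mu\|^2)$ under
$\mathbb P_\mu$. Hence
$\mathbb P_0(\mathcal E)\le\exp(\|\mu\|^2/2)\,\mathbb P_\mu(\mathcal E)^{1/2}$ for
every event $\mathcal E$. Thus, if means of order $n^{-1/2}$ made a fixed
submatrix ill conditioned with probability tending to 1, then so would zero
means.
\end{remark}

\begin{remark}
Reversing the order of columns turns a Toeplitz matrix into a Hankel matrix with
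the same condition number. Theorem \ref{thmirror} and Corollary \ref{comain} show
that the two classes nevertheless behave differently once we pass to principal
submatrices.
\end{remark}

\section{A modified circulant matrix with zero means}\label{slatin}

Let $p$ be an odd prime, let $a_k$ and $b_k$ for $k\in\mathbb Z_p$ be independent
standard Gaussian variables, and for a nonzero $g\in\mathbb Z_p$ write
\[
A_g=\begin{pmatrix}(a_{i-j})&(b_{i-j})\\(b_{i-j})&(a_{i-gj})\end{pmatrix},
\qquad i,j\in\mathbb Z_p.
\]
Since $\mathbb Z_2\times\mathbb Z_p$ is cyclic, $A_1$ is a standard Gaussian
circulant matrix of order $2p$ with reordered indices. We obtain $A_g$ from it by
permuting the columns of one block. Each of the $2p$ variables still occurs
exactly once in every row and every column. The permutation turns a diagonal
system in the Fourier basis into a bidiagonal one, whose solutions follow a
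random walk on the logarithmic scale (cf. \cite{TCE01}).

\begin{theorem}\label{thlatin}
For every $\delta>0$ there is $\eta>0$ such that, for all sufficiently large
primes $p$ and every primitive root $g$ modulo $p$,
\[
{\rm Probability}\{\kappa(A_g)\ge\exp(\eta\sqrt p)\}\ge1-\delta.
\]
\end{theorem}

\begin{proof}
Write $\chi_k=\psi_{g^k}$ for the Fourier vectors of dimension $p$. Let $\alpha_k$
and $\beta_k$ be the eigenvalues of $(a_{i-j})$ and $(b_{i-j})$ on $\chi_k$. The
block $(a_{i-gj})$ maps $\chi_{k+1}$ to $\alpha_k\chi_k$. Hence $A_g$ maps
$(\sum x_k\chi_k,\sum y_k\chi_k)$ to
\[
\Big(\sum(\alpha_kx_k+\beta_ky_k)\chi_k,\ \sum(\beta_kx_k+\alpha_ky_{k+1})\chi_k\Big).
\]
Put $Y_k=\prod_{l=0}^{k-1}(\beta_l/\alpha_l)^2$ and fix
$0\le k_1<k_2\le(p-1)/2$. Take $y_k=Y_k$ and $x_k=-\beta_kY_k/\alpha_k$ for
$k_1\le k<k_2$, and let all other coefficients vanish. The image has only two
nonzero coefficients, $\alpha_{k_1-1}Y_{k_1}$ and $-\alpha_{k_2-1}Y_{k_2}$. Since
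$|\alpha_k|\le\|A_g\|$, we obtain
\begin{equation}\label{eqwalk}
\kappa(A_g)\ge\max_{k_1\le k<k_2}\frac{|Y_k|}{|Y_{k_1}|+|Y_{k_2}|}.
\end{equation}

The frequencies $\pm g^k$ for $0\le k<(p-1)/2$ are pairwise distinct. So the
corresponding $\alpha_k$ and $\beta_k$ are independent, identically distributed,
rotation invariant complex Gaussian variables. In this range $\ln|Y_k|$ is
therefore a random walk with standard logistic steps, which have mean 0 and
variance $\pi^2/3$.

Fix an integer $s$ with $2(3/4)^s\le\delta$, and take $2s$ consecutive blocks of
$l=\lfloor(p-1)/(4s)\rfloor$ steps. For large $p$, by the central limit theorem,
the walk rises by at least $\sqrt l$ over a given block with probability more than
$1/4$. It falls by that much with the same probability. So with probability at
least $1-\delta$ there is such a rise among the first $s$ blocks and such a fall
among the last $s$. Let $k_1$ be the start of the rise and $k_2$ the end of the
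fall. Then (\ref{eqwalk}) gives $\kappa(A_g)\ge\frac12\exp(\sqrt l)$.
\end{proof}

\section{Conclusions}\label{sconcl}

Polynomial bounds on the norm of the inverse, uniform in the means, hold for
Gaussian Toeplitz matrices and for their submatrices with mirrored sets of rows
and columns. They fail for principal submatrices, even if the means are at most
$n^{-1/2+\epsilon}$ and only $o(n)$ rows and columns are deleted. With zero means,
independence within every row and column does not suffice for such bounds either.

Our exponent $c$ is far too small for the first example to be seen in numerical
tests, and we have not tried to optimize it. Which power of $n$ gives the
logarithm of the worst typical condition number of a submatrix when the means are
bounded? Is every fixed square submatrix of a Gaussian Toeplitz matrix with zero
means likely to be well conditioned? By Corollary \ref{comain}, a proof of the
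latter would have to distinguish zero means from means of size
$n^{-1/2+\epsilon}$.

\end{document}
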